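# Spectrum Estimation from Samples of a Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the eigenvalues of a covariance matrix can be estimated in the model of Kong and Valiant, where each of $n$ samples is an unknown linear image of $d$ independent entries. Existing guarantees treat all light-tailed entry distributions alike. We show that the best possible accuracy depends on this distribution. For uniform samples from a full-dimensional parallelepiped and every $n\ge d$, the minimax error per eigenvalue has order $d/(n\log d)$, against $\sqrt{d/n}/\log d$ for Gaussian samples. For symmetric Beta$(a,a)$ entries with $a\ne2$ it has order $(d/n)^{1/\min(a,2)}/\log d$, so every exponent above $1/2$ occurs. The lower bounds come from one theorem that applies to any fixed subgaussian entry distribution. If singular covariances are allowed, the advantage of the cube disappears.

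## 1 Introduction

The eigenvalues of a covariance matrix can be learned from fewer samples than the matrix itself. Kong and Valiant [1] proved this for data obtained by applying an unknown linear map to a vector of i.i.d. entries. Their two examples are the Gaussian and the uniform distribution on a cube. Their bounds involve the entry distribution only through its fourth moment, so the two examples receive the same guarantee.

Their lower bound, which concerns spectral moments, comes from matrix sketching and holds even if the latent entries are revealed. Such an argument says nothing once the number of samples reaches the dimension, since the latent entries then determine the linear map. From that point on, all of the difficulty lies in our uncertainty about those entries. This suggests a question: *once the entry distribution is fixed, how far can the error be reduced, and is the cube really as hard as the Gaussian?*

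### 1.1 Setup and Definitions

Let $\nu$ be a known subgaussian distribution with mean 0 and variance 1, and let $X\sim\nu$. We observe $y_i=S^Tx_i$ for $i\le n$, where the $x_i\in\mathbb R^d$ have i.i.d. entries from $\nu$, and $S$ is an unknown $d\times d$ matrix with operator norm $\|S\|\le1$. Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $\Sigma=S^TS$. The *error* of an estimate is $\frac1d\sum_i|\hat\lambda_i-\lambda_i|$, the Wasserstein distance between the two spectral distributions.

Let $\mathcal R_\nu(n,d)$ be the infimum of the errors that an estimator can guarantee with probability $3/4$ for every invertible $S$. Define $\mathcal R^{\rm all}_\nu(n,d)$ in the same way with singular $S$ allowed.

For $a>0$, let $\nu_a$ have density proportional to $(b^2-x^2)^{a-1}$ on $(-b,b)$, where $b=\sqrt{2a+1}$. Its variance is 1 and its fourth moment is $\beta=3(2a+1)/(2a+3)<3$. The cube is the case $a=1$.

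Constants $c,C>0$ depend only on $\nu$ and may change between lines. We assume $n\ge d$ and that $d$ exceeds such a constant. "With high probability" means with probability tending to 1 as $d\to\infty$, uniformly in $n$. We write $A_j$ for row $j$ of a matrix $A$, and we use three standard facts (see [14]).

- **(F1)** An $m\times p$ matrix with i.i.d. entries from $\nu$ or $N(0,1)$, $m\ge p$, has all singular values in $\sqrt m\pm C(\sqrt p+t)$ with probability $1-2e^{-t^2}$.
- **(F2)** Over a class of VC dimension $v$, the frequencies in $m$ samples are uniformly within $C\sqrt{(v+t)/m}$ of the probabilities, with probability $1-e^{-t}$.
- **(F3)** $\mathrm{Var}(x^TAx)\le C\|A\|_F^2$.

### 1.2 Related Work

**Covariance Spectra.** El Karoui [2] and Ledoit and Wolf [3] obtain consistent estimators for $n\asymp d$ by inverting the Marchenko–Pastur law. In that regime the bound of [1] is $O(\log\log d/\log d)$. For larger $n$, the empirical spectrum has error $O(\sqrt{d/n})$.

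**Sketching and Quantum Spectra.** The lower bound in [1] comes from Li, Nguyen and Woodruff [4]. Yang [5] proved nearly quadratic lower bounds for general linear sketches of Schatten norms. That proof rotates a moment-preserving path of spectra at random and transfers the derivative along the path to a Gaussian density. Section 4 follows this outline, with an exact identity that avoids polylogarithmic losses and permits non-Gaussian noise. For quantum states, Bakshi, Singh and Tan [6] match a lower bound of Wang [7]. Our Proposition 2 shares with [6] the use of an orthogonal variance decomposition, and with local moment matching [8] the expansion around a preliminary estimate.

**Independent Component Analysis.** Learning a parallelepiped goes back to Frieze, Jerrum and Kannan [9]. Auddy and Yuan [10] show that $\sqrt{d/n}$ is the minimax rate for the mixing directions, in the worst case over entry distributions. Pham [11] uses extreme observations to separate bounded sources. The rate $n^{-1/a}$ for locating an endpoint in one dimension is classical [12].

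### 1.3 Summary of Approach and Results

**Theorem 1 (Main Theorem).** *Fix $a>0$ with $a\neq2$. For all $n\ge d$,*
$$\mathcal R_{\nu_a}(n,d)\asymp\frac{(d/n)^{1/\min(a,2)}}{\log d}.$$

Thus error $\epsilon\le c/\log d$ requires $\Theta(d/(\epsilon\log d))$ samples from a parallelepiped, while the empirical spectrum is only guaranteed to reach it with $O(d/\epsilon^2)$. The result is information-theoretic, and we make no claim about running time. At $a=2$ our bounds differ by a factor $\sqrt{\log(en/d)}$.

The upper bound starts from a fact about dithered quantization [13]. If $U$ is uniform on $[-\frac12,\frac12]$, the integer nearest to $U+t$ is an unbiased estimate of $t$, with variance at most $|t|$. Once the samples are approximately unmixed, rounding them therefore measures the remaining error with little noise. Applying the cycle estimators of [1] to these measurements gains a further factor $\log d$.

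The lower bound depends on how much of $\nu$ is smooth at each scale.

**Definition 1.** For $\lambda>0$, a $C^\infty$ density $g$ on $\mathbb R$ is *$\lambda$-smooth* if $\int (g^{(k)})^2/g\le (k!)^6\lambda^{-2k}$ for all $k\ge1$. Every distribution counts as $0$-smooth. A *decomposition* of $\nu$ writes it as a mixture whose randomly chosen component is $\Lambda$-smooth, for a random $\Lambda\ge0$.

**Theorem 2 (Lower Bound for a Fixed Distribution).** *If $0<h\le1$ and $\nu$ has a decomposition with $\mathbb E\min(1,h^2/\Lambda^2)\le c\,d/n$, then $\mathcal R_\nu(n,d)\ge ch/\log d$. This holds even if $\Sigma\succeq I/1600$ is promised.*

The standard Gaussian is 1-smooth, so it admits $h\asymp\sqrt{d/n}$. Corollary 2 below gives the matching upper bound. When $n$ is proportional to $d$, the entry distribution makes little difference.

**Corollary 1.** *If $\nu$ has an almost everywhere continuous density and $d\le n\le\gamma d$, then $\mathcal R_\nu(n,d)\asymp1/\log d$, with constants depending on $\nu$ and $\gamma$.*

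Invertibility is essential in Theorem 1, because projecting a cube hides its faces.

**Theorem 3 (Singular Covariances).** *If $\nu$ has a density bounded below on some interval, then $\mathcal R^{\rm all}_\nu(n,d)\asymp\sqrt{d/n}/\log d$ for $d\le n\le e^{cd}$.*

All of the lower bounds reduce to the following statement.

**Proposition 1.** *There is an absolute constant $c_0>0$ such that for large $r$ there are diagonal $r\times r$ matrices $D_+,D_-$ with entries in $[0,3]$ and the following properties.*

1. *Their sorted entries are at $L_1$ distance at least $c_0r/\log r$.*
2. *Let $\mathcal A$ be a linear map from symmetric matrices to $\mathbb R^N$ with $|\mathcal A(M)|\le c_0\sqrt r\,\|M\|_F$. Let $\xi\in\mathbb R^N$ have independent 1-smooth coordinates, and let $U$ be an independent Haar orthogonal matrix. Then the laws of $\mathcal A(UD_\pm U^T)+\xi$ are within $1/r$ in total variation.*

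### 1.4 Organization of Paper

Sections 2 and 3 prove the upper bounds. Section 4 proves Proposition 1, and Section 5 derives the lower bounds from it. Three technical proofs are deferred to the appendices.

## 2 Estimating the Latent Coordinates

In this section $\nu=\nu_a$, $\delta=(d/n)^{1/a}$, and $n/d$ exceeds a large constant. Each step uses its own batch of $n$ samples and is analyzed conditionally on earlier batches. The goal is a matrix $W$ with $\|WS^T-I\|\le C\delta$. We begin by locating the faces one at a time.

**Lemma 1.** *From one batch we can compute $W$ such that, with high probability, for some signed permutation $\Pi$ every row of $W(\Pi S)^T-I$ has norm at most $C\delta$.*

*Proof.* For $w\in\mathbb R^d$ put $u=Sw$, so that $\langle u,x_i\rangle=\langle w,y_i\rangle$ is observable. Let $m_k(u)=\frac1n\sum_i\langle u,x_i\rangle^k$. Fix a small $\eta>0$ and set
$$\mathcal U=\{u:\ \max_i|\langle u,x_i\rangle|\le b,\ \ |m_2(u)-1|\le\eta,\ \ |m_4(u)-\beta|\le\eta\}.$$
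The following events hold with high probability.

(i) $\|\frac1n\sum_i x_ix_i^T-I\|\le\eta$, and every basis vector $e_j$ lies in $\mathcal U$. This follows from (F1) and Hoeffding's inequality.

(ii) For a suitable $B=B(\eta)\ge b$ and all $|u|\le2$, the sample mean of $\min(\langle u,x_i\rangle^4,B^4)$ is within $\eta$ of $\mathbb E\langle u,x\rangle^4$. This follows from subgaussian tails and (F2) for halfspaces.

(iii) For every $j$ and every $v\perp e_j$, some sample has $x_{ij}\ge b-C\delta$ and $\langle v,x_i\rangle\ge|v|/2$. Indeed, for large $C$ the first condition holds for a large multiple of $d$ samples, and it does not affect their other coordinates. The second has probability at least $c$ by symmetry and the Paley–Zygmund inequality, so (F2) applies.

Now $\mathbb E\langle u,x\rangle^4=3|u|^4+(\beta-3)\sum_l u_l^4$. So each $u\in\mathcal U$ has both $|u|^2$ and $\sum_l u_l^4$ equal to $1+O(\eta)$, and lies within $O(\sqrt\eta)$ of some $\pm e_j$. Hence $\mathcal U$ splits into $2d$ compact clusters, recognizable by the test $m_2(u-u')\le1$. Maximize $m_2$ over one cluster from each antipodal pair, and take the corresponding vectors $w$ as the rows of $W$.

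Up to sign, a maximizer is $u=(1+\epsilon)e_j+v$ with $v\perp e_j$. By (iii), $b\epsilon+|v|/2\le2C\delta$. By (i) and maximality,
$$0\le m_2(u)-m_2(e_j)\le2\epsilon+O(\sqrt\eta)(|\epsilon|+|v|).$$
For small $\eta$, these two inequalities give $|\epsilon|+|v|=O(\delta)$. ∎

Replacing $S$ by $\Pi S$ changes neither $\Sigma$ nor the law of later batches, so we take $\Pi=I$. Next we construct an analogue of rounding for $\nu_a$.

**Lemma 2.** *For all small $h>0$ there is a smooth function $\psi:\mathbb R\to\mathbb R$ such that $\mathbb E\psi(X+t)=t$ for every $t$, $\ \mathbb E[X\psi''(X)]\ge c/h$, and*
$$|\psi^{(k)}(x)|\le Ch^{1-a-k}e^{(|x|-b)/h}\qquad(0\le k\le3).\tag{1}$$

*Proof.* The even function $L(s)=\mathbb Ee^{sX}$ is a multiple of $s^{1/2-a}I_{a-1/2}(bs)$. The Bessel asymptotics [15, 10.32.2 and 10.40.5] give $L(s)=(c_a+o(1))e^{bs}s^{-a}$ as $\Re s\to\infty$, uniformly in $\Im s$, with $c_a>0$. By Cauchy's estimate, $L'/L\to b$ in the same sense. Define
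$$\psi(x)=\frac1{2\pi i}\int_{\Re s=1/h}\frac{e^{sx}-e^{-sx}}{s^2L(s)}\,e^{h^2s^2/2}\,ds .$$
Substituting $s=(1+iv)/h$ gives (1).

In $\mathbb E\psi(X+t)$ the factor $L(s)$ cancels. After substituting $s\mapsto-s$ in the second term, we are left with the residue of $s^{-2}e^{st+h^2s^2/2}$ at 0, which is $t$. Finally,
$$\mathbb E[X\psi''(X)]=\frac1{2\pi i}\int_{\Re s=1/h}\frac{2L'(s)}{L(s)}e^{h^2s^2/2}ds=\frac{2b+o(1)}{\sqrt{2\pi}\,h}.\qquad∎$$

We will use (1) together with the bound $\mathbb Ee^{k(|X|-b)/h}\le Ch^a$, valid for $k\ge1$. Put $\tau^2=h^{2-a}$. For $\delta\le h\le1$ we have $h^2\le\tau^2\le h^2n/d$. We apply $\psi$ to vectors coordinatewise.

**Lemma 3.** *There are constants $\kappa,h_0>0$ with the following property. Suppose $\delta\le h\le h_0$ and the rows of $WS^T-I$ have norm at most $\kappa h$. Using one batch, we can rescale the rows of $W$ by factors in $[1-h,1+h]$ so that (a)–(d) hold with probability $0.99$. Here $E=WS^T-I$ for the new $W$, and for a fresh sample $z=Wy$ and $\zeta=\psi(z)-Ex$.*

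(a) *$|E_j|\le h$ for all $j$, and $\sum_jE_{jj}^2\le Ch^2$.*

(b) *$\mathbb E\,\zeta x^T=D+R$, where $D$ is diagonal, $\|D\|\le Ch$ and $\|R\|_F\le Ch$.*

(c) *$\mathbb E\langle u,\zeta\rangle^2\langle v,x\rangle^2\le C\tau^2$ for all unit vectors $u,v$.*

(d) *$\mathrm{Var}(\zeta^TAx)\le C(\tau^2+\|E\|^2)\|A\|_F^2$ for all $A$.*

*Proof.* **Rescaling.** Before rescaling, write $z_j=(1+\epsilon)x_j+t_j$, where $t_j$ is a linear form in the other coordinates. Let $q(s)=\mathbb E\psi'(sz_j)$ and let $\hat q$ be its empirical version. Multiply row $j$ by a minimizer $\hat s$ of $|\hat q-1|$ on $J=[1-2\kappa h,1+2\kappa h]$.

Lemma 2 gives $\mathbb E\psi'(X+t)=1$, so $q(s^*)=1$ at $s^*=1/(1+\epsilon)\in J$. For $s\in J$ we have $|sz_j-x_j|\le\kappa hZ$, where $Z=C(1+|t_j|/(\kappa h))$ is independent of $x_j$ and has bounded subgaussian norm. The mean value theorem for $x\psi''(x)$, with (1), gives
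$$|sq'(s)-\mathbb E X\psi''(X)|\le C\kappa/h .$$
So $q'\ge c/h$ on $J$ when $\kappa$ is small.

Also $\sup_J|\hat q-q|\le|\hat q-q|(s^*)+\int_J|\hat q'-q'|$. By (1), the right side has $L^2$ norm at most $C(nh^a)^{-1/2}\le C/\sqrt d$. Since $|q(\hat s)-1|\le2\sup_J|\hat q-q|$, we get $\mathbb E(\hat s-s^*)^2\le Ch^2/d$. Markov's inequality gives the second part of (a), and the first holds if $\kappa\le1/4$.

**The mean.** From now on $t_j=\sum_{l\ne j}E_{jl}x_l$. Write $\zeta_j=f_j(x_j,t_j)+g_j(t_j)$, where
$$g_j(t)=\mathbb E\psi((1+E_{jj})X+t)-t,$$
so that $\mathbb Ef_j(X,t)=0$ for all $t$. Since $t=\mathbb E\psi(X+t)$, the bounds (1) give
$$|g_j(t)|\le C|E_{jj}|e^{|t|/h},\qquad |f_j(x,t)|+h|\partial_tf_j(x,t)|\le\theta(x)e^{|t|/h},\tag{2}$$
where $\theta(x)=Ch(1+h^{-a}e^{(|x|-b)/h})$. Note that $\mathbb E\theta(X)\le Ch$ and $\mathbb E\theta(X)^2\le C\tau^2$, and that $t_j/h$ has bounded subgaussian norm.

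The vector $\mathbb Ef_jx$ is supported on coordinate $j$ and has norm $O(h)$. By Bessel's inequality, $|\mathbb Eg_jx|\le C|E_{jj}|$. This proves (b).

**The variance.** Let $m_j(t)=\mathbb E Xf_j(X,t)$, so that $|m_j|+h|m_j'|\le Che^{|t|/h}$. Put $\xi_j=f_j\langle A_j,x\rangle-A_{jj}m_j(t_j)$. Then
$$\zeta^TAx=\sum_jg_j\langle A_j,x\rangle+\sum_j\xi_j+\sum_jA_{jj}m_j(t_j).\tag{3}$$
The first sum has $L^2$ norm at most $C\sum_j|E_{jj}||A_j|\le Ch\|A\|_F$.

For the other two we use the Poincaré inequality $\mathrm{Var}\,f(X)\le\frac{b^2}{2a}\mathbb Ef'(X)^2$, which follows from the spectral gap $2a$ of the Gegenbauer operator. Let $Q_l$ subtract the conditional expectation given all coordinates except $x_l$. The $Q_l$ are commuting orthogonal projections, and $Q_j\xi_j=\xi_j$. Hence $\mathbb E\xi_j\xi_l=\mathbb E(Q_l\xi_j)(Q_j\xi_l)$, and
$$\mathbb E\Big(\sum_j\xi_j\Big)^2\le\sum_{j,l}\mathbb E(Q_l\xi_j)^2\le\sum_j\Big(\mathbb E\xi_j^2+C\sum_{l\ne j}\mathbb E(\partial_l\xi_j)^2\Big).$$
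For $l\neq j$,
$$\partial_l\xi_j=A_{jl}f_j+E_{jl}\big(\partial_tf_j\,\langle A_j,x\rangle-A_{jj}m_j'\big).$$
Condition on $x_j$ and use (2), subgaussianity and $|E_j|\le h$. This bounds the $j$th summand by $C\tau^2|A_j|^2$.

It remains to bound the last sum in (3). If $A=uv^T$, its $L^2$ norm is at most $Ch\sum_j|u_jv_j|\le Ch$, which proves (c). In general, its gradient is the transposed off-diagonal part of $E$ applied to the vector $(A_{jj}m_j'(t_j))_j$. The Poincaré inequality for the product measure bounds its variance by $C\|E\|^2\|A\|_F^2$, which proves (d). ∎

Part (c) does not require $\|E\|$ to be small, so we can use it to pass from row norms to the operator norm. The median-of-means argument is of the kind in [16].

**Lemma 4.** *Given the conclusions of Lemma 3, one more batch yields $W'$ with $\|W'S^T-I\|\le Ch$, with high probability.*

*Proof.* The vector $\tilde x=z-\psi(z)=x-\zeta$ is observable. Split the batch into $C_1d$ equal blocks. For fixed unit vectors $u,v$, consider the block conditions
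$$|\mathrm{avg}\,\langle u,\zeta\rangle\langle v,x\rangle|\le C_2h,\qquad \mathrm{avg}\,\langle v,x\rangle^2\ge1/2.$$
By (b), (c) and Chebyshev's inequality, each has probability at least $0.95$, once $C_2$ and $n/d$ are large in terms of $C_1$.

By Warren's bound [17], $m\ge 2d+1$ quadratics in $2d+1$ variables have at most $(Cm/d)^{2d+1}$ sign patterns. So the sets $\{M:u^TMv>t\}$ have VC dimension $O(d)$. By (F2), for large $C_1$ each condition holds in 90% of the blocks, simultaneously for all $u,v$. By (F1), the quantity $\|w\|_n=(\frac1n\sum_i\langle w,y_i\rangle^2)^{1/2}$ is within a factor 2 of $|Sw|$.

Choose any $W'$ such that, for every unit $u$ and every $w$, three quarters of the blocks satisfy
$$|\mathrm{avg}\,\langle u,W'y-\tilde x\rangle\langle w,y\rangle|\le2C_2h\|w\|_n.$$
The matrix $S^{-T}$ qualifies. Put $E'=W'S^T-I$, so that $W'y-\tilde x=E'x+\zeta$. Take unit vectors with $E'^Tu=\|E'\|v$, and let $w=S^{-1}v$. Some block satisfies all three conditions, and it gives $\|E'\|/2\le5C_2h$. ∎

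## 3 From Latent Coordinates to Spectrum

Lemma 4 already determines the spectrum to within $O(\delta)$. To gain a logarithm, we express $\Sigma$ as a power series in the mean of an observable random matrix of small variance.

**Definition 2.** A *word* of degree $k\ge1$ is an expression $A_0\Delta_1A_1\cdots\Delta_kA_k$, where each $\Delta_i$ is the matrix variable $\Delta$ or its transpose and $A_0,\dots,A_k$ are fixed matrices. Its *weight* is $\prod_i\|A_i\|$. For a series $\Phi$ of words, put $\|\Phi\|_s=\sum\text{weight}\cdot s^{\text{degree}}$.

**Proposition 2.** *Let $F_1,\dots,F_n$, with $n\ge d/3$, be i.i.d. real $d\times d$ matrices with mean $\Delta$. Suppose $\|\Delta\|\le\sigma$ and $\mathrm{Var}\langle A,F_1\rangle\le\sigma^2(n/d)\|A\|_F^2$ for all $A$. Let $B$ be a known symmetric matrix, and let $\Phi$ be a known real series with symmetric values and $\|\Phi\|_{5\sigma}\le\eta/2$. Then the spectrum of $B+\Phi(\Delta)$ can be estimated with expected error $C\eta/\log d$.*

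The proof is in Appendix A.

**Corollary 2.** *For every $\nu$, $\ \mathcal R_\nu\le\mathcal R_\nu^{\rm all}\le C\sqrt{d/n}/\log d$.*

*Proof.* Let $B$ be the empirical covariance of half the samples. On the other half take $F_i=y_iy_i^T-B$, and let $\Phi=(\Delta+\Delta^T)/2$. By (F1) and (F3), Proposition 2 applies with high probability with $\sigma,\eta\asymp\sqrt{d/n}$. Conclude by Markov's inequality. ∎

For the faster rate, let $\mathcal E$ be the series defined recursively by $\mathcal E=\Delta-\mathcal E\mathcal E^T$. The number of its words of degree $k$ is a Catalan number, at most $4^{k-1}$. Hence $\|\mathcal E\|_s\le2s$ for $s\le1/8$.

> **Algorithm 1 (Samples to Spectrum).**
>
> 1. Apply Lemmas 1, 3 and 4, with $h\asymp\delta$, to obtain $W$ with $\|WS^T-I\|\le C\delta$.
> 2. Reset $h=C\delta/\kappa$ and rescale $W$ by Lemma 3. Put $z=Wy$.
> 3. On a new batch, clip the sample mean of $z_j^2-1$ to $[0,h^2]$ and subtract it from the sample mean of $\psi(z_j)z_j$. Clip the result to $[-Ch,Ch]$, with $C$ from Lemma 3(b). Let $\hat D$ be the diagonal matrix with these entries.
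> 4. On a new batch, apply Proposition 2 with
> $$F=(I-\hat D)^{-1}(\psi(z)-\hat Dz)z^T,\quad B=W^{-1}W^{-T},\quad \Phi=W^{-1}(\mathcal E+\mathcal E^T+\mathcal E\mathcal E^T)W^{-T}.$$

*Proof of the upper bound in Theorem 1.* Corollary 2 covers $a>2$, and also bounded $n/d$. Otherwise we run Algorithm 1, whose six batches affect only the constants.

After step 2, $z=(I+E)x$ with $\|E\|\le Ch$. Consequently $\|W^{-1}\|\le2$ and
$$\Sigma=W^{-1}(I+E)(I+E)^TW^{-T}.$$
By Lemma 3(b), $\mathbb E\psi(z)z^T=(E+D+R)(I+E)^T$. In particular,
$$\mathbb E\psi(z_j)z_j=D_{jj}+|E_j|^2+O(|E_{jj}|+|R_j|),\qquad \mathbb Ez_j^2-1=|E_j|^2+2E_{jj}.$$
The sample mean of $\psi(z_j)z_j$ has standard deviation at most $C\tau/\sqrt n\le Ch/\sqrt d$. The clipped mean of $z_j^2-1$ estimates $|E_j|^2\in[0,h^2]$ with $L^2$ error at most $C\min(h^2,n^{-1/2})+2|E_{jj}|$, and $\min(h^2,n^{-1/2})\le hd^{-1/4}$. So with probability $0.99$, $\|\hat D-D\|_F\le Chd^{1/4}$.

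The mean of $F$ is $\Delta=E+EE^T+\tilde R$, where
$$\tilde R=(I-\hat D)^{-1}(R+D-\hat D)(I+E)^T.$$
Thus $\|\Delta\|\le Ch$ and $\|\tilde R\|_F\le Chd^{1/4}$. Moreover $F=((I-\hat D)^{-1}\zeta+Hx)\,x^T(I+E)^T$ for a fixed matrix $H$ with $\|H\|\le Ch$. Lemma 3(d) and (F3) give $\mathrm{Var}\langle A,F\rangle\le C\tau^2\|A\|_F^2$. So Proposition 2 applies with $\sigma,\eta\asymp h$. With probability $0.9$, it finds the spectrum of $B+\Phi(\Delta)$ to within $Ch/\log d$.

Finally, $\bar E=\mathcal E(\Delta)$ satisfies $\bar E+\bar E\bar E^T=E+EE^T+\tilde R$. Both $E$ and $\bar E$ have small operator norm, so $\|\bar E-E\|_F\le2\|\tilde R\|_F$. Hence $\|B+\Phi(\Delta)-\Sigma\|_F\le Chd^{1/4}$. By the Hoffman–Wielandt inequality, this adds at most $Chd^{-1/4}$ to the error. ∎

## 4 Cycles and Total Variation Distance

Kong and Valiant [1, Lemma 2] build distributions with matching moments from the weights $1/P'(\lambda_i)$ at the roots of a polynomial $P$. The same weights appear when a spectral function is differentiated around a cycle. Write $\partial_{ij}$ for the derivative in the direction $e_ie_j^T+e_je_i^T$.

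**Fact 1.** *Let $K\ge3$, and let $\Psi$ be a smooth function of a symmetric $K\times K$ matrix that depends only on its spectrum. Let $D$ be diagonal, with distinct entries $\lambda_i$ and characteristic polynomial $P$. Then*
$$\partial_{12}\partial_{23}\cdots\partial_{K1}\Psi(D)=2\sum_i\frac1{P'(\lambda_i)}\frac{\partial\Psi}{\partial\lambda_i}(D).$$

*Proof.* Add $t_k$ to the entries $(k,k+1)$ and $(k+1,k)$, with indices taken cyclically. Modulo $t_1^2,\dots,t_K^2$, the characteristic polynomial becomes $P-2t_1\cdots t_K$, since only the identity and the two full cycles contribute to the determinant. Simple roots depend smoothly on the coefficients, and the roots of $P-\epsilon$ have velocities $1/P'(\lambda_i)$ at $\epsilon=0$. Now take the coefficient of $t_1\cdots t_K$ in the Taylor expansion of $\Psi$. ∎

### 4.1 Proof of Proposition 1

**The two spectra.** Let $K=2\lceil\log_2r\rceil$ and $m=\lfloor r/K\rfloor$, and let $T_K$ be the Chebyshev polynomial. For $|t|\le\frac12$, let the diagonal matrix $D_t$ contain $m$ copies of each of the $K$ simple roots of the monic polynomial $2^{1-K}(T_K(x-2)-t)$, padded with zeros. The *color* of an index is the rank of the root that it carries. Put $D_\pm=D_{\pm1/2}$.

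On the $j$th monotone branch of $T_K$, the roots at $t=\pm\frac12$ are $2+\cos((j+\frac13)\pi/K)$ and $2+\cos((j+\frac23)\pi/K)$, in some order. The $L_1$ distance between the spectra is therefore
$$\frac{2m\sin(\pi/6K)}{\sin(\pi/2K)}\ge\frac{2m}3,$$
which proves the first claim.

**Differentiating along the path.** Let $g=\prod_l g_l$ be the density of $\xi$. Fix a test $0\le\varphi\le1$ and put $\Psi(M)=\mathbb E\varphi(\mathcal A(UMU^T)+\xi)$. This function depends only on the spectrum of $M$, and it is smooth because all derivatives of $g$ are integrable. It suffices to show $|\frac d{dt}\Psi(D_t)|\le1/r$.

Call $(i_1,\dots,i_K)$ *colorful* if it uses each color once. Apply Fact 1 to the block on these indices, and use the symmetry among indices of one color. For every colorful sequence this gives
$$\frac d{dt}\Psi(D_t)=m2^{-K}\,\partial_{i_1i_2}\cdots\partial_{i_Ki_1}\Psi(D_t).\tag{4}$$
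We average (4) over all colorful sequences and bound the result for each fixed $U$.

Let $L=2c_0\sqrt r$. The map $\mathcal C(H)=\mathcal A(U(H+H^T)U^T)/L$ is a contraction from $\mathbb R^{r\times r}$ to $\mathbb R^N$. Let $T$ be the average of $e_{i_1}e_{i_2}^T\otimes\cdots\otimes e_{i_K}e_{i_1}^T$ over colorful sequences, and let $\tilde T=\mathcal C^{\otimes K}T$. Define $q_\alpha$ by
$$\sum_{l_1,\dots,l_K}\tilde T(l_1,\dots,l_K)\,\partial_{l_1}\cdots\partial_{l_K}=\sum_{|\alpha|=K}q_\alpha\partial^\alpha.$$
Moving the derivatives onto $g$ gives
$$\Big|\frac d{dt}\Psi(D_t)\Big|\le m2^{-K}L^K\,\sup_U\Big\|\sum_\alpha q_\alpha\partial^\alpha g\Big\|_1.\tag{5}$$

Since $\int g_l^{(k)}=0$ for $k\ge1$, the functions $\partial^\alpha g/g$ are orthogonal in $L^2(g)$ whenever the supports of the multi-indices differ. At most $2^K$ multi-indices of order $K$ share a support. Therefore
$$\Big\|\sum_\alpha q_\alpha\partial^\alpha g\Big\|_1^2\le2^K\sum_\alpha q_\alpha^2(\alpha!)^6.\tag{6}$$

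**Terms with $\alpha!\le8^K$.** Symmetrization commutes with $\mathcal C^{\otimes K}$. Viewed as a polynomial, $T$ is the average of $(K-1)!\,m^K$ distinct squarefree monomials, one for each directed colorful cycle. Hence
$$\sum_\alpha q_\alpha^2\,\alpha!=K!\,\|\mathrm{Sym}\,\tilde T\|^2\le K!\,\|\mathrm{Sym}\,T\|^2=\frac1{(K-1)!\,m^K}.$$
So these terms contribute at most $(C/r)^K$ to (6).

**Terms with $\alpha!>8^K$.** Call a position in $(l_1,\dots,l_K)$ a *repeat* if its value occurs at an earlier position of the same parity. Let $s=K/\log_2K$. If each parity has fewer than $s$ repeats, the corresponding multi-index has $\alpha!\le2^KK^{2s}=8^K$. Call all other sequences *bad*. By Cauchy–Schwarz, the remaining terms of $\sum q_\alpha^2(\alpha!)^6$ total at most $(K!)^7\sum_{\rm bad}\tilde T^2$.

By convexity, it suffices to bound $\sum_{\rm bad}\tilde T^2$ when the average defining $T$ is restricted to one order of the colors. For even $k$, let $p_k(l)$ be the average of $\mathcal C(e_ie_{i'}^T)_l^2$ over the $m^2$ pairs $(i,i')$ having the colors of positions $k$ and $k+1$. Because $\mathcal C$ is a contraction, $\sum_lp_k(l)\le1$ and $p_k(l)\le m^{-2}$.

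The odd edges of the cycle cover each vertex once, and so do the even edges. Using the contraction property at the odd positions, we get
$$\sum_{l_1,l_3,\dots,l_{K-1}}\tilde T(l_1,\dots,l_K)^2\le m^{-K}\prod_{k\text{ even}}p_k(l_k).$$
Under this product measure, the sequences with at least $s$ repeats have mass at most $2^{K/2}(K/m^2)^s$. The same holds with the parities exchanged. So
$$\sum_{\rm bad}\tilde T^2\le m^{-K}2^K(K/m^2)^s.$$
Since $s\log(m^2/K)\ge cK^2/\log K$, this is at most $m^{-K}(K!)^{-8}$ for large $r$. These terms therefore also contribute at most $(C/r)^K$ to (6).

Now (5) is at most $r2^{-K}(Cc_0)^K$, with $C$ absolute. For small $c_0$ this is at most $1/r$. ∎

## 5 From Noisy Measurements to Samples

We hide the matrix of Proposition 1 in an off-diagonal block of $S$, so that one block of latent entries acts as noise. Some of these entries are not smooth, and would reveal exact linear measurements. We mask them with a Gaussian block whose contribution to the spectrum is separate. The following lemma, proved in Appendix B, shows that there is room for this mask.

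**Lemma 5.** *Let $P_1,\dots,P_p$ be orthogonal projections on $\mathbb R^p$. Let $\ell$ be an integer with $\|\sum_jP_j\|\le\ell$ and $\ell\ge r\ge\log p$, where $r\le p$. If $g_1,\dots,g_p$ are independent $N(0,I_r)$ vectors, then $\|\sum_jg_jg_j^T\otimes P_j\|\le C\ell$ with probability at least $1-1/p$.*

### 5.1 Proof of Theorem 2

**The hard instances.** Let $\rho$ be a small constant and assume $\mathbb E\min(1,h^2/\Lambda^2)\le\rho d/n$. Constants $c,C$ in this proof do not depend on $\rho$. Put $r=\lfloor\rho d\rfloor$ and $p=\lfloor d/3\rfloor$. Split $x=(x^1,x^2,x^3,x^4)$ into blocks of sizes $r,p,p$ and $d-r-2p$. Independently draw

- $M=\varepsilon h\,UD_\pm U^T$, where $\varepsilon\le1/3$ is a constant chosen after $\rho$;
- a $p\times p$ matrix $G$ with i.i.d. $N(0,1/p)$ entries;
- $V=H(H^TH)^{-1/2}$, where $H$ is a $p\times r$ standard Gaussian matrix with rows $g_j$.

Consider the invertible linear map
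$$x\mapsto\big(x^1,\ x^2,\ y^3,\ x^4\big),\qquad y^3=x^3+VMx^1+(I-VV^T)Gx^2.\tag{7}$$
Follow it by multiplying $x^1$ and the component of $y^3$ in the range of $V$ by $1/2$, and all other components by $1/10$. Call the composition $S^T$.

In a suitable orthonormal basis, $S^T$ is the direct sum of $\frac12\left(\begin{smallmatrix}I&0\\M&I\end{smallmatrix}\right)$ and a block not involving $M$. With high probability $\|G\|\le3$. Then the singular values of the second block lie in $[1/40,2/5]$, and $I/1600\preceq\Sigma\preceq I$. The $r$ largest eigenvalues of $\Sigma$ are
$$\tfrac14\big(\mu/2+\sqrt{1+\mu^2/4}\big)^2,$$
where $\mu\ge0$ ranges over the eigenvalues of $M$. This function has slope at least $1/4$. So under the two signs, these $r$ eigenvalues form two fixed vectors at $L_1$ distance at least $c_0\varepsilon hr/(4\log r)$.

An estimator with $L_1$ error below half this distance would identify the sign with probability $3/4-o(1)$. It therefore suffices to show that the two laws of $V$ and the samples (7) are $o(1)$ apart in total variation.

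**Side information.** Generate each $x^3_{ij}$ from the decomposition, with scale $\Lambda_{ij}$. Call it *rough* if $\Lambda_{ij}\le h$. Reveal $V$, all $x_i^1,x_i^2,x_i^4$, the chosen mixture components, and the values of the rough entries. This information is independent of $M$ and $G$.

Let $\omega_{ij}=\min(1,h^2/\Lambda_{ij}^2)$ and $\bar x_i=(x^1_i,x^2_i)$. Let $\Omega_j$ be the set of $i$ for which $x^3_{ij}$ is rough, and let $P_j$ project onto the span of $\{x_i^2:i\in\Omega_j\}$. On $p\times p$ matrices, let $\mathcal P$ apply $P_j$ to row $j$ for each $j$, and let $\mathcal Q$ be left multiplication by $VV^T$. The following hold with high probability.

(i) *For all $j$, $\|\sum_i\omega_{ij}\bar x_i\bar x_i^T\|\le Cd$.* For a fixed unit $u$ and small $c$, convexity gives $\mathbb E\exp(c\,\omega_{ij}\langle u,\bar x_i\rangle^2)\le1+\mathbb E\omega_{ij}\le e^{d/n}$. Apply Markov's inequality and a union bound over a $1/4$-net.

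(ii) *For all $j$, the vectors $x_i^2$, $i\in\Omega_j$, form a matrix with least singular value at least $c\sqrt d$.* Indeed $|\Omega_j|\le2\rho d$ by Chernoff's bound, and (F1) applies.

(iii) *$\|\sum_jP_j\|\le C\rho d$.* Condition on the $x_i^2$, which satisfy $\|\sum_ix_i^2(x_i^2)^T\|\le Cn$. Replace $P_j$ by 0 when (ii) fails for $j$. The resulting matrices are independent and at most $\frac Cd\sum_{i\in\Omega_j}x_i^2(x_i^2)^T$, so their means are at most $C\rho I$. By the matrix Chernoff bound [18], their sum has norm at most $2C\rho p$, except with probability $pe^{-C\rho p/3}$.

(iv) *$\|\mathcal{PQP}\|\le1/2$.* By (F1), $VV^T\preceq\frac4pHH^T$. So $\|\mathcal{PQP}\|\le\frac4p\|\sum_jg_jg_j^T\otimes P_j\|$, which is at most $C\rho$ by (iii) and Lemma 5.

**The mask.** Fix side information satisfying (i)–(iv). Let row $j$ of $Z^0$ be the least-norm solution of
$$\langle Z^0_j,x_i^2\rangle=(VMx_i^1)_j\qquad(i\in\Omega_j).$$
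Then $\mathcal PZ^0=Z^0$, and $\|Z^0\|_F\le C\|M\|_F$ by (i) and (ii). Put
$$Z=(I-\mathcal Q)(I-\mathcal{PQP})^{-1}Z^0.$$
This matrix is linear in $M$ and satisfies $\mathcal QZ=0$, $\mathcal PZ=Z^0$ and $\|Z\|_F\le C\|M\|_F$. We can rewrite (7) as
$$y_i^3=(x_i^3+s_i)+(I-VV^T)(G+Z)x_i^2,\qquad s_i=VMx_i^1-Zx_i^2,$$
where $s_{ij}=0$ at every rough entry.

The samples are therefore a function of $\sqrt p\,(G+Z)$ and of the numbers $(x^3_{ij}+s_{ij})/\Lambda_{ij}$ at the entries that are not rough. These are linear measurements of $M$ with independent 1-smooth noise. By (i), the signal has squared norm at most
$$p\|Z\|_F^2+h^{-2}\sum_{i,j}\omega_{ij}s_{ij}^2\le Cd\,h^{-2}\|M\|_F^2.$$
Since $M=\varepsilon h\,UD_\pm U^T$, Proposition 1 applies once $C\varepsilon^2d\le c_0^2r$. It bounds the conditional total variation distance by $1/r$. ∎

### 5.2 Proofs of Theorem 1 and Corollary 1

The next lemma is proved in Appendix C.

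**Lemma 6.** *The distribution $\nu_a$ has a decomposition with $\Lambda>0$ such that, for $h\le1$, $\ \mathbb E\min(1,h^2/\Lambda^2)$ is $O(h^{\min(a,2)})$ if $a\ne2$ and $O(h^2\log(e/h))$ if $a=2$.*

Theorem 2 with $h=c(d/n)^{1/\min(a,2)}$ now completes the proof of Theorem 1.

For Corollary 1, an almost everywhere continuous density is, almost everywhere, an increasing limit of nonnegative step functions. It is thus a countable mixture of uniform distributions. By Lemma 6 with $a=1$, it has a decomposition with $\Lambda>0$. Then $\mathbb E\min(1,h^2/\Lambda^2)\to0$ as $h\to0$, so Theorem 2 applies with a constant $h$. Corollary 2 gives the upper bound. ∎

### 5.3 Proof of Theorem 3

The upper bound is Corollary 2. For the lower bound, keep the notation of Section 5.1, take $h=\sqrt{d/n}$, and let
$$y=\tfrac12\big(x^1,\ V^Tx^3+Mx^1,\ 0\big).$$
The $r$ largest eigenvalues of $\Sigma$ are as before.

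The distribution $\nu$ has a uniform component. By Lemma 6 it therefore has a decomposition in which $\Lambda\ge\lambda_0$ with probability $p_0$, for some constants $\lambda_0,p_0>0$. Let $J_i=\{j:\Lambda_{ij}\ge\lambda_0\}$. Reveal $V$, the $x_i^1$, the mixture components, and the entries of $x_i^3$ outside $J_i$.

Take $\rho$ small in terms of $p_0$. By Chernoff's bound and (F1) for $H$, the rows of $V$ indexed by $J_i$ form a matrix of rank $r$ with least singular value at least $c$, except with probability exponentially small in $d$. A union bound covers all $i\le n\le e^{cd}$.

Hence $Mx_i^1=V^Ts_i$ for a vector $s_i$ that is supported on $J_i$, is linear in $M$, and has $|s_i|\le C|Mx_i^1|$. The samples are a function of the vectors $x_i^3+s_i$. By (F1), with high probability
$$\sum_i\sum_{j\in J_i}s_{ij}^2/\Lambda_{ij}^2\le Cn\|M\|_F^2=Cd\,h^{-2}\|M\|_F^2$$
for all $M$. Proposition 1 applies as before. ∎

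# Supplementary Material

## A Proof of Proposition 2

We estimate a smoothed spectral distribution function and then remove the smoothing.

**Expansion.** Let $N$ and $N_0$ be the spectral distribution functions of $B+\Phi(\Delta)$ and $B$. Let $P_\eta(x)=\eta/(\pi(x^2+\eta^2))$ and $R=(x+i\eta-B)^{-1}$. Expanding the imaginary part of $\mathrm{tr}\log(x+i\eta-B-\Phi)$ gives
$$\pi d\,\big((N-N_0)*P_\eta\big)(x)=-\eta\,\mathrm{tr}(R\bar R\,\Phi)+\Im\sum_{m\ge2}\frac1m\mathrm{tr}(R\Phi)^m,$$
where we used $\Im R=-\eta R\bar R$.

Expand the right side into traces of words. Each word contains at least two resolvents. Counting $1/\eta$ for each resolvent, their weights $w$ and degrees $k$ satisfy $\sum w(5\sigma)^k\le\sum_{m\ge1}2^{-m}=1$.

Put $\chi(x)=\eta^2\|R\|_F^2$, so that $\int\chi=\pi\eta d$. Each trace has modulus at most $\chi w\sigma^k$. Discarding the words of degree above $\log d$ therefore costs at most $\chi/\sqrt d$.

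**Variance of one word.** Estimate each remaining trace by substituting distinct samples $F_{i_1},\dots,F_{i_k}$ for the $k$ occurrences of $\Delta$, and averaging over all choices. Write $F_i=\Delta+G_i$. The estimation error is a sum of terms $U_J$, one for each nonempty set $J$ of positions that receive a $G$.

Let $j=|J|$. Then $U_J$ is an average of forms $\mathrm{tr}(B_1G_{i_1}\cdots B_jG_{i_j})$, with some factors transposed. We may assume that $B_1$ contains a resolvent. Bounding this resolvent and one other by their Frobenius norms gives
$$\Gamma:=\|B_1\|_F\prod_{i\ge2}\|B_i\|\le\chi w\sigma^{k-j}.$$
Let $T$ be the coefficient tensor of the form, and let permutations $\pi$ act on its $j$ slots. Terms using different sets of samples are uncorrelated, so
$$\mathbb E|U_J|^2\le\frac{(\sigma^2n/d)^j}{n(n-1)\cdots(n-j+1)}\sum_{\pi}\langle T,\pi T\rangle.$$

The matrices $B_i$ pair up the $2j$ indices of $T$, and $\pi T$ gives a second pairing. The inner product $\langle T,\pi T\rangle$ is a product of traces, one for each loop in the union of the two pairings. It has modulus at most $d^{\,\text{loops}-1}\Gamma^2$. Indeed, apart from operator norms, a loop contributes at most $d$, $\sqrt d\,\|B_1\|_F$ or $\|B_1\|_F^2$, according as it contains zero, one or two copies of $B_1$.

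The slots and the first pairing form a single $2j$-cycle, so at most $2j$ permutations give the same second pairing. The sum of $d^{\,\text{loops}}$ over all pairings is $d(d+2)\cdots(d+2j-2)\le(3d)^j$. Hence
$$\mathbb E|U_J|^2\le2j(6\sigma^2)^j\Gamma^2/d\le(4\sigma)^{2j}\Gamma^2/d.$$
Summing over $J$, the word is estimated with $L^2$ error at most $\chi w(5\sigma)^k/\sqrt d$.

**Removing the smoothing.** Summing over words and integrating in $x$, we obtain an estimate of $N*P_\eta$ with expected $L_1$ error at most $2\eta/\sqrt d$. Choose a $d$-point spectral distribution function $\hat N$ for which $\hat N*P_\eta$ is closest to this estimate in $L_1$, up to $\eta/\sqrt d$. Then $f=\hat N-N$ satisfies $\mathbb E\|f*P_\eta\|_1\le5\eta/\sqrt d$.

As in [1], take a Schwartz function $\phi$ of integral 1 whose Fourier transform is supported in $[-1,1]$, and put $\phi_t(x)=t\phi(tx)$. Since $f$ has total variation at most 2, $\|f-f*\phi_t\|_1\le C/t$. Also $\phi_t=P_\eta*H$, where $\hat H(\xi)=\hat\phi(\xi/t)e^{\eta|\xi|}$. By Cauchy–Schwarz and Plancherel,
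$$\|H\|_1\le C\big(\|\hat H\|_2\|\hat H'\|_2\big)^{1/2}\le Ce^{2\eta t}.$$
With $t=(\log d)/(8\eta)$, the expected error is
$$\mathbb E\|f\|_1\le C\eta/\log d+C\eta\, d^{-1/4}.\qquad∎$$

## B Proof of Lemma 5

We use a moment comparison of the type introduced in [19]. Expand $\mathbb E\,\mathrm{tr}(\sum_jg_jg_j^T\otimes P_j)^q$ by Wick's formula. Each pairing of the Gaussian factors contributes a power of $r$ times the trace of $\sum P_{j_1}\cdots P_{j_q}$. Here the sum is over indices that are constant on the blocks of a partition $\pi$ of $\{1,\dots,q\}$ determined by the pairing.

We claim that this operator has norm at most $\ell^{|\pi|}$. Give each block its own auxiliary tensor factor, with basis $e_0,\dots,e_p$. Place

- $\sum_jP_j\otimes e_0e_j^T$ at the first position of the block;
- $\sum_jP_j\otimes e_je_j^T$ at its middle positions;
- $\sum_jP_j\otimes e_je_0^T$ at its last position.

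These have norms at most $\sqrt\ell$, $1$ and $\sqrt\ell$. At a singleton block place $\sum_jP_j$. Compressing the ordered product to $e_0$ in every auxiliary factor gives the operator in question, which proves the claim.

The same expansion for $\ell$ independent Gaussian vectors, without the projections, has exactly $\ell^{|\pi|}$ in place of the trace. So for $q=\lceil\log p\rceil$, (F1) gives
$$\mathbb E\,\mathrm{tr}\Big(\sum_jg_jg_j^T\otimes P_j\Big)^q\le p\;\mathbb E\,\mathrm{tr}\Big(\sum_{j\le\ell}g_jg_j^T\Big)^q\le p^2(C\ell)^q.$$
Markov's inequality finishes the proof. ∎

## C Proof of Lemma 6

Rescale to $(-1,1)$, which changes only constants, and write $u=1-x^2$. For fixed real $\gamma$ and $0<\lambda\le1$, we first show that the density $g=u^\gamma e^{-\lambda/u}/Z(\lambda)$, extended by zero, is $c\lambda$-smooth.

On the complex disc of radius $cu^2/(u+\lambda)$ about $x$, the continuation of $g$ has modulus at most $Cg(x)$. With $s=\lambda/u$, Cauchy's estimate gives
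$$|g^{(k)}|\le k!\,(C/\lambda)^k(1+s)^{2k}g .$$
The normalizer $Z(\lambda)$ has order $1$, $\log(e/\lambda)$ or $\lambda^{\gamma+1}$, according as $\gamma>-1$, $\gamma=-1$ or $\gamma<-1$. So $\int e^{s/2}g=Z(\lambda/2)/Z(\lambda)\le C$. It follows that $\int(1+s)^{4k}g\le C^k(k!)^4$, which proves the smoothness claim.

Now draw $X$ from the rescaled $\nu_a$ and, independently, $\Gamma$ from the Gamma distribution of shape 3. Put $\lambda=(1-X^2)\Gamma$.

- Given $\lambda<1$ and its value, $X$ has density proportional to $u^{a-4}e^{-\lambda/u}$.
- Given only that $\lambda\ge1$, it has density proportional to $(u^{a-1}+u^{a-2}+u^{a-3}/2)e^{-1/u}$, a mixture of three densities of the above form.

We thus obtain a decomposition with $\Lambda=c\min(1,\lambda)$. Since $\mathbb E\Gamma^{-2}<\infty$,
$$\mathbb E\min(1,h^2/\Lambda^2)\le C\,\mathbb E\min\big(1,h^2/(1-X^2)^2\big)\le C\int_0^1\min(1,h^2/v^2)\,v^{a-1}\,dv .$$
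The last integral has the stated order. ∎
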